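\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\widehat{\gamma}}

\title{A Short Proof of the Convergence Rate\\ for Learned LLM Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Cen2026} train perturbed language models through an estimating equation. Their main theorem bounds the distance from the estimator to the set of true parameters by a multiple of $n^{-1/2}$ plus the residual of that equation. We give a one-step proof, which applies Wald's covering argument to a difference quotient. It needs no preliminary consistency result, Donsker property or central limit theorem. The theorem cannot be proved exactly as printed. It requires a domination condition that the original proof uses without listing, and it is false when the Hessian is singular, even for the exact maximizer in a Gaussian instance of the model. Under domination, we show that it holds for all approximate solutions if and only if the Hessian is nonsingular. The same argument gives a necessary and sufficient condition for the rate when the true parameters form an arbitrary compact set, which covers over-parameterized models.
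\end{abstract}

\section{Introduction}\label{sec:intro}

Perturbing the input of a large language model (LLM) can help it to predict text unlike its training corpus. \citet{Cen2026} learn the perturbation together with the model by solving an estimating equation $\Psi(\gamma)=0$, built from $n$ independent sequences. Their main result (Theorem~2 there) states that an approximate solution $\hg$ satisfies
\begin{equation}\label{eq:rate}
d(\hg,\Gamma^*)=O_P\big(n^{-1/2}+\|\Psi(\hg)\|\big),
\end{equation}
where $\Gamma^*$ is the set of true parameters. Their proof first obtains consistency from a uniform law of large numbers. It then expands $\Psi$ around a random projection, controls the expansion through two Donsker classes, and absorbs the remainder.

This paper gives a shorter route and determines when \eqref{eq:rate} is true. There are three contributions.

\begin{itemize}[leftmargin=0.8cm]
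\item[(i)] \emph{A one-step proof} (Theorem~\ref{thm:rate}). In polar coordinates, the difference quotient of the estimating function is continuous on a compact set. When the Hessian is nonsingular, its mean has no zero there, so its sample mean stays away from zero. This one fact gives \eqref{eq:rate} for every estimator. The only limit theorem used is the scalar law of large numbers.
\item[(ii)] \emph{The range of validity} (Proposition~\ref{prop:singular} and Section~\ref{sec:examples}). The printed assumptions also allow a singular Hessian. We do not prove the printed claim in that case, because it is false: in every such model some approximate solution violates \eqref{eq:rate}. We locate the faulty identity in the original proof, and recover \eqref{eq:rate} for the estimators that satisfy it.
\item[(iii)] \emph{Over-parameterized models} (Theorem~\ref{thm:set}). For a compact set $\Gamma^*$ of any shape, \eqref{eq:rate} holds for all estimators exactly when the Hessian annihilates no limiting direction of departure from $\Gamma^*$. The proof is that of (i), with one additional lemma.
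\end{itemize}

\subsection{Related Works}

The relevant literature concerns estimating equations, non-isolated solutions, and contraction inequalities.

\paragraph{Estimating equations.}
For a unique true parameter with a nonsingular Hessian, the rate is classical, and only the proof is at issue here. The simplest proofs known to us establish consistency, linearize the equation at the estimator, control the linearization by a second convergence argument, and then solve for the error. See \citet{NM1994}, \citet[Chapter~5]{Vaart1998} and \citet[Theorems~4--5]{Cen2026}. \citet{GM2026} gives a short treatment of the last step, taking consistency and stochastic equicontinuity as hypotheses.

Our ingredients are old. Lemma~\ref{lem:wald} is the covering argument of \citet{Wald1949}, applied to vector fields. Increments normalized by a distance appear in \citet{Huber1967} and \citet{PP1989}, where they are used locally, after consistency. Distance and direction are used as coordinates for non-identifiable models by \citet{DG1997}. The simplification comes from applying Wald's argument to the quotient over the whole parameter space, so that the argument which usually yields only consistency yields the rate.

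\paragraph{Non-isolated solutions.}
The result closest to the sufficiency part of Theorem~\ref{thm:set} is that of \citet{CHT2007}. They obtain rates for identified sets by assuming a Donsker property and linear growth of the population moments away from the set. \citet{ZEI2026} treat empirical risk minimizers under quadratic growth, using chaining and peeling. \citet{RB2024} show that, near local minima of a $C^2$ function, linear growth of the gradient is equivalent to the Morse--Bott property. This is the geometric reason behind Proposition~\ref{prop:singular}(i), which we prove directly. Slow rates under a singular information matrix are well known \citep{RCBR2000}, and our first example is of that kind.

\paragraph{Contraction inequalities.}
When $\Gamma^*$ is infinite we need a uniform bound for $\Psi$ on $\Gamma^*$ (Lemma~\ref{lem:sup}). Its proof is standard symmetrization followed by the contraction argument of \citet{Maurer2016}, which extends that of \citet{MZ2003}. We reproduce the argument in full.

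\section{Methodology}\label{sec:method}

\textbf{Model}.
In \citet{Cen2026}, a sequence of $L$ token embeddings is generated by
\[
X_t\sim P_\theta\big(\bullet\,|\,X_{<t}+T_\beta(w_t|X_{<t})\big),
\]
where the $w_t$ are latent draws from a known law and $T_\beta$ is the perturbation map. The parameter $\gamma=(\theta,\beta)$ ranges over a set $\Gamma\subset\R^m$.

\textbf{Estimation}.
Let $Z$ collect one sequence and the simulation noise used with it, and let $Z_1,Z_2,\dots$ be independent copies. The criterion $\ell(\gamma;Z)$ is the log-probability of the observed tokens minus that of synthetic tokens, summed over $K$ draws of the perturbation. Its gradient is $\psi(\gamma;Z)$. Following the original notation, put
\[
\Psi(\gamma)=\frac1n\sum_{i=1}^n\psi(\gamma;Z_i),\qquad
\nabla J(\gamma)=\E\,\psi(\gamma;Z),\qquad
\Gamma^*=\{\gamma\in\Gamma:\nabla J(\gamma)=0\}\neq\emptyset .
\]
The Hessian $H$ is the Jacobian of $\nabla J$, and $d(\gamma,\Gamma^*)$ is Euclidean distance. Like the original proofs, ours do not use the particular form of $\psi$. An \emph{estimator} is any sequence of $\Gamma$-valued statistics, so maximizers and early-stopped iterates are both included. Statement \eqref{eq:rate} means that $d(\hg,\Gamma^*)/(n^{-1/2}+\|\Psi(\hg)\|)$ is bounded in probability.

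\textbf{The difference quotient}.
We describe a parameter by a true base point $a$, a direction $u$ and a radius $\rho$:
\[
\mathcal P=\{(a,u,\rho):a\in\Gamma^*,\ \|u\|=1,\ \rho\ge0,\ a+\rho u\in\Gamma\}.
\]
On $\mathcal P$, define
\[
q(a,u,\rho;Z)=
\begin{cases}
\{\psi(a+\rho u;Z)-\psi(a;Z)\}/\rho, & \rho>0,\\
\nabla_\gamma\psi(a;Z)\,u, & \rho=0.
\end{cases}
\]
The mean of $q$ is $\nabla J(a+\rho u)/\rho$ in the first case and $H(a)u$ in the second. Uniqueness of the true parameter and nonsingularity of the Hessian thus merge into a single condition, that $\E q$ has no zero. This is why one step suffices.

\section{Theoretical Guarantees}\label{sec:theory}

We number the assumptions as in \citet{Cen2026}. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Compactness]\label{ass:compact}
(i) $\Gamma$ is compact. (ii) No true parameter lies on the boundary of $\Gamma$.
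\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
(i) The map $\psi(\bullet;Z)$ is defined and $C^1$ on an open set $\Gamma_0\subset\R^m$ containing $\Gamma^*$, and $\E\|\psi(\gamma;Z)\|^2<\infty$ for each $\gamma\in\Gamma$.
(ii) The map $\psi(\bullet;Z)$ is continuous on $\Gamma$, and $\E M<\infty$, where
\[
M=M(Z)=\sup_{\gamma\in\Gamma}\|\psi(\gamma;Z)\|+\sup_{\gamma\in\Gamma_0}\|\nabla_\gamma\psi(\gamma;Z)\|.
\]
\end{assumption}

Assumption~\ref{ass:smooth}(ii) is not in the original list, but the original proofs rely on it. They treat $\psi$ as continuous and bounded on $\Gamma$, and $\nabla_\gamma\psi$ as bounded or Donsker near $\Gamma^*$, in order to apply uniform laws of large numbers. Section~\ref{sec:dom} shows that the condition cannot simply be deleted.

\begin{theorem}[Consistency]\label{thm:cons}
Let Assumptions~\ref{ass:compact}(i) and~\ref{ass:smooth} hold. If $\Psi(\hg)\xrightarrow{p}0$, then $d(\hg,\Gamma^*)\xrightarrow{p}0$.
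\end{theorem}

This is Theorem~1 of \citet{Cen2026}, whose proof also takes $\hg$ to solve the equation asymptotically. We include it for completeness and do not use it below.

\begin{assumption}[Hessian matrices]\label{ass:hess}
The set $\Gamma^*$ is convex and closed, and $H$ is continuous and of constant rank on it. For some matrix $Q$ with $Q^\top Q=I$, every $Q^\top H(a)Q$ with $a\in\Gamma^*$ is negative definite.
\end{assumption}

Since the rank is constant, $H$ is either nonsingular throughout $\Gamma^*$ or singular throughout. The first case holds whenever $Q$ is square.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let Assumptions~\ref{ass:compact}--\ref{ass:hess} hold, with $H$ nonsingular on $\Gamma^*$. Then every estimator satisfies \eqref{eq:rate}. More precisely, $\Gamma^*$ is a single point $a$, and there is a constant $c>0$ such that, almost surely for all large $n$,
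\begin{equation}\label{eq:key}
c\,\|\gamma-a\|\le\|\Psi(\gamma)-\Psi(a)\|\qquad\text{for all }\gamma\in\Gamma.
\end{equation}
\end{theorem}

To treat the singular case, let $\Pi$ be the nearest-point projection onto the convex set $\Gamma^*$. The original proof rests on the identity $d(\gamma,\Gamma^*)=\|Q^\top(\gamma-\Pi\gamma)\|$, which is Lemma~1(ii) of \citet{Cen2026}. However, $\|Q^\top v\|=\|v\|$ holds only for $v$ in the range of $Q$. The identity is therefore true exactly on
\[
\Gamma_Q=\{\gamma\in\Gamma:\gamma-\Pi\gamma\in\operatorname{range}Q\}.
\]

\begin{proposition}[Singular Hessians]\label{prop:singular}
Let Assumptions~\ref{ass:compact}--\ref{ass:hess} hold, with $H$ singular on $\Gamma^*$.
\begin{itemize}[leftmargin=0.8cm]
\item[(i)] Some estimator with $d(\hg,\Gamma^*)\to0$ and $\Psi(\hg)\xrightarrow{p}0$ violates \eqref{eq:rate}.
\item[(ii)] If $\E M^2<\infty$, every estimator with values in $\Gamma_Q$ satisfies \eqref{eq:rate}.
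\end{itemize}
\end{proposition}

By part (i), Theorem~\ref{thm:rate} covers every model satisfying Assumptions~\ref{ass:compact}--\ref{ass:hess} in which the claimed bound holds for all approximate solutions. Part (ii) recovers what the original argument would give where its identity is valid.

The obstruction is geometric. A compact convex set with more than one point has an end, and one can leave it there in a direction of zero curvature. Over-parameterization itself does no harm, as the last theorem shows. Let $\mathcal P_0$ be the closure of
\[
\{(a,u,\rho)\in\mathcal P: d(a+\rho u,\Gamma^*)=\rho>0\}.
\]
Its points with $\rho=0$ record the limiting directions in which parameters of $\Gamma$ depart from their nearest true parameters.

\begin{theorem}[Over-parameterized models]\label{thm:set}
Let Assumptions~\ref{ass:compact}(i) and~\ref{ass:smooth} hold, with $\E M^2<\infty$. Then every estimator satisfies \eqref{eq:rate} if and only if
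\begin{equation}\label{eq:N}
H(a)u\neq0\qquad\text{whenever }(a,u,0)\in\mathcal P_0.
\end{equation}
\end{theorem}

For instance, \eqref{eq:N} holds if $\Gamma^*$ is a $C^1$ submanifold without boundary whose tangent space at each $a$ is $\ker H(a)$, because every such $u$ is then a normal vector. It also holds if $\Gamma=\Gamma_1\times\Gamma_2$, $\Gamma^*=\{g^*\}\times\Gamma_2$, and the first diagonal block of $H$ is nonsingular on $\Gamma^*$. In the second case $\Gamma^*$ may be convex, but it reaches the boundary of $\Gamma$.

\section{Examples}\label{sec:examples}

The two examples below account for the two differences between Theorem~\ref{thm:rate} and the printed statement.

\subsection{A Gaussian model with a singular Hessian}

\textbf{Construction}.
Take two-dimensional embeddings, $L=2$, $K=1$ and $\Gamma=[-2,2]^2$. Put $b=\operatorname{sgn}(\beta)(|\beta|-1)_+$. Let $X_1\sim\mathcal N(0,I_2)$, and set
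\[
P_\theta(\bullet|x)=\mathcal N\big(x+(\theta,0)^\top,I_2\big),\qquad
T_\beta(w|x)=(-b^3,b^5)^\top .
\]
The total shift $\mu(\gamma)=(\theta-b^3,b^5)^\top$ is $C^2$ in $\gamma$. Generate the data at $\gamma=0$, so that $Y=X_2-X_1\sim\mathcal N(0,I_2)$. The synthetic second token is $X_1+\mu(\gamma)+\zeta$, with independent $\zeta\sim\mathcal N(0,I_2)$. Up to terms free of $\gamma$,
\[
\ell=-\tfrac12\|Y-\mu(\gamma)\|^2,\qquad
J=-\tfrac12\{(\theta-b^3)^2+b^{10}\},
\]
and $\psi=(\nabla\mu)^\top(Y-\mu)$. Hence $\Gamma^*=\{0\}\times[-1,1]$, and $H=\operatorname{diag}(-1,0)$ on $\Gamma^*$. Assumptions~\ref{ass:compact}--\ref{ass:hess} hold with $Q=(1,0)^\top$ and $\Gamma_0=(-2,2)^2$, and $M$ has all moments.

\textbf{Results}.
Let $\bar Y=(\bar Y_1,\bar Y_2)^\top$ be the sample mean. With probability tending to one, $\sum_i\ell(\gamma;Z_i)$ has a unique maximizer $\hg$, which solves $\mu(\hg)=\bar Y$. Taking real fifth roots,
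\[
\Psi(\hg)=0,\qquad d(\hg,\Gamma^*)\ge|\bar Y_2|^{1/5},\qquad Q^\top\hg=\bar Y_1+\bar Y_2^{3/5}.
\]
The distance is of order at least $n^{-1/10}$, so the exact maximizer violates \eqref{eq:rate}. Even the projection $Q^\top\hg$ has exact order $n^{-3/10}$. Since $Q^\top\psi$ has variance one on $\Gamma^*$, this also contradicts the asymptotic normality claimed in Theorem~3 of \citet{Cen2026}.

One may instead hold the synthetic token fixed when differentiating, as in Appendix~B.1 of that paper. This replaces $Y$ by $Y-\zeta$ in $\psi$, and the corresponding exact root has the same slow rates.

\subsection{An estimating function without domination}\label{sec:dom}

\textbf{Construction}.
Let $\Gamma=[-1,1]$ and $Z=(N,U,\varepsilon)$. The components are independent, $\mathbb P(N=k)=2^{-k}$ for $k\ge1$, $U$ is uniform on $[0,1)$, and $\varepsilon$ is a fair sign. Put $n_k=8^k$, and split $[0,1)$ into $n_k^3$ equal cells. Let $\mathcal F_k$ be the finite set of $\pm1$-valued functions that are constant on each cell. For $f\in\mathcal F_k$, choose smooth bumps $h_{k,f}\ge0$ of height one with disjoint supports inside $I_k=(2^{-k-2},2^{-k-1})$. Define
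\[
\psi(\gamma;Z)=-\gamma+\varepsilon\sum_{f\in\mathcal F_N}h_{N,f}(\gamma)f(U).
\]
Then $\psi$ is smooth in $\gamma$, $|\psi|\le2$ and $\nabla J(\gamma)=-\gamma$. All hypotheses of Theorem~\ref{thm:rate} other than $\E M<\infty$ hold, with $\Gamma^*=\{0\}$ and $Q=1$.

\textbf{Results}.
Take $n=n_k$. The $U_i$ fall in distinct cells except with probability at most $1/n$. By Chebyshev's inequality, the fraction of indices with $N_i=k$ exceeds $2^{-k-1}$ except with probability at most $4^{1-k}$. When both events occur, some $f\in\mathcal F_k$ has $f(U_i)=\varepsilon_i$ for all $i\le n$. Then $\Psi$ is positive at the peak of $h_{k,f}$ and negative at the right endpoint of $I_k$. The largest root of $\Psi$ is therefore at least $2^{-k-2}=n^{-1/3}/4$, and it violates \eqref{eq:rate}.

\section{Concluding Remarks}

The convergence rate for learned perturbations follows from one covering argument, applied to a difference quotient. If the true parameters form a convex set in the interior of a compact parameter space, the rate holds for all approximate solutions only when that set is a single nondegenerate point. For over-parameterized models, the appropriate hypothesis is \eqref{eq:N}. We have not addressed whether a given LLM architecture satisfies it.

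\clearpage
\appendix

\begin{center}
{\Large\textbf{Supplement to ``A Short Proof of the Convergence Rate\\ for Learned LLM Perturbations''}}
\end{center}

\section{Auxiliary Results and Proofs}\label{app:proofs}

Theorem~\ref{thm:rate} uses only Lemmas~\ref{lem:wald} and~\ref{lem:q}. Lemma~\ref{lem:sup} is needed only for the extension to infinite $\Gamma^*$. All random suprema and infima below are of continuous functions over subsets of a Euclidean space, so they are measurable.

\subsection{Lemmas with proofs}

\begin{lemma}[Means without zeros]\label{lem:wald}
Let $f(s;Z)\in\R^m$ be continuous in $s$ on a compact subset $S$ of a Euclidean space. Suppose that $\E\sup_s\|f(s;Z)\|<\infty$ and that $\E f(s;Z)\ne0$ for all $s\in S$. Then there is a constant $c>0$ such that, almost surely for all large $n$,
\[
\Big\|\frac1n\sum_{i=1}^n f(s;Z_i)\Big\|\ge c\qquad\text{for all }s\in S.
\]
\end{lemma}

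\begin{proof}
Fix $s$, and let $v$ be the unit vector along $\E f(s;Z)$. By dominated convergence, $g(Z)=\inf_{t\in B\cap S}v^\top f(t;Z)$ has positive mean for a small enough open ball $B$ around $s$. For all $t\in B\cap S$,
\[
\Big\|\frac1n\sum_i f(t;Z_i)\Big\|\ge\frac1n\sum_i g(Z_i),
\]
and the right side tends almost surely to $\E g>0$. Finitely many such balls cover $S$. Take $c$ to be half the smallest of the corresponding means.
\end{proof}

\begin{lemma}[The difference quotient]\label{lem:q}
Under Assumptions~\ref{ass:compact}(i) and~\ref{ass:smooth}, $\mathcal P$ is compact, $q$ is continuous on $\mathcal P$, and $\|q\|\le CM$ for a constant $C$. The mean of $q$ is $\nabla J(a+\rho u)/\rho$ for $\rho>0$, and $H(a)u$ for $\rho=0$.
\end{lemma}

\begin{proof}
By dominated convergence $\nabla J$ is continuous on $\Gamma$, so $\Gamma^*$ and $\mathcal P$ are compact. Choose $\delta>0$ such that $\Gamma_0$ contains the $\delta$-neighborhood of $\Gamma^*$. For $\rho<\delta$ we have $q=\int_0^1\nabla_\gamma\psi(a+t\rho u;Z)u\,\mathrm dt$, which is continuous and has norm at most $M$. For $\rho>0$, the definition shows that $q$ is continuous and has norm at most $2M/\rho$. So $C=\max(1,2/\delta)$ works. The means follow from $\nabla J(a)=0$ and from differentiation under the expectation, which $\E M<\infty$ permits.
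\end{proof}

\begin{lemma}[Fluctuation on the true set]\label{lem:sup}
If Assumptions~\ref{ass:compact}(i) and~\ref{ass:smooth} hold and $\E M^2<\infty$, then $\E\sup_{a\in\Gamma^*}\|\Psi(a)\|=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
All suprema are over $\Gamma^*$. Fix $a_0\in\Gamma^*$, and note that $\E\|\Psi(a_0)\|^2=O(1/n)$. Let $e$ be one of the $2m$ signed coordinate vectors, and put $f_i(a)=e^\top\{\psi(a;Z_i)-\psi(a_0;Z_i)\}$. Since $\|x\|\le\sum_e(e^\top x)_+$ and $f_i(a_0)=0$, it suffices to show that $\E\sup\sum_i f_i=O(\sqrt n)$.

The $f_i$ have mean zero. With independent copies $f_i'$ and independent fair signs $\varepsilon_i$, Jensen's inequality gives
\[
\E\sup\sum_i f_i\le\E\sup\sum_i(f_i-f_i')
=\E\sup\sum_i\varepsilon_i(f_i-f_i')\le2\,\E\sup\sum_i\varepsilon_if_i .
\]
By Lemma~\ref{lem:q}, $f_i$ is Lipschitz on $\Gamma^*$ with constant $\Lambda_i=CM(Z_i)$. Take independent $\xi_i\sim\mathcal N(0,\frac\pi2I_m)$, so that $\E|\xi_i^\top x|=\|x\|$. Conditionally on the data, any bounded function $A$ on $\Gamma^*$ satisfies
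\begin{align*}
2\,\E_{\varepsilon_i}\sup_a\{A(a)+\varepsilon_if_i(a)\}
&=\sup_{a,b}\{A(a)+A(b)+f_i(a)-f_i(b)\}\\
&\le\E_{\xi_i}\sup_{a,b}\{A(a)+A(b)+\Lambda_i|\xi_i^\top(a-b)|\}\\
&=2\,\E_{\xi_i}\sup_a\{A(a)+\Lambda_i\xi_i^\top a\}.
\end{align*}
In the last step, symmetry in $a$ and $b$ removes the absolute value, and $-\xi_i$ has the law of $\xi_i$. Apply this for $i=1,\dots,n$ in turn, each time conditioning on the other terms and taking their sum as $A$. With $R=\sup\|a\|$, we obtain
\[
\E\sup\sum_i\varepsilon_if_i\le R\;\E\Big\|\sum_i\Lambda_i\xi_i\Big\|
\le R\Big(\frac{\pi mn}{2}\,\E\Lambda_1^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the theorems and the proposition}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
For $\epsilon>0$, apply Lemma~\ref{lem:wald} to $\psi$ on $\{\gamma\in\Gamma:d(\gamma,\Gamma^*)\ge\epsilon\}$. It gives
$\mathbb P\{d(\hg,\Gamma^*)\ge\epsilon\}\le\mathbb P\{\|\Psi(\hg)\|\ge c\}+o(1)\to0$.
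\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $a,b\in\Gamma^*$, then $\nabla J$ vanishes on the segment between them, so
\begin{equation}\label{eq:segment}
H(a)(b-a)=0.
\end{equation}
As $H(a)$ is nonsingular, $\Gamma^*=\{a\}$. By Lemma~\ref{lem:q}, the mean of $q$ therefore has no zero on $\mathcal P$. Apply Lemma~\ref{lem:wald} to $q$ and multiply by $\rho=\|\gamma-a\|$. This is \eqref{eq:key}. Hence, with probability tending to one,
\[
c\,d(\hg,\Gamma^*)\le\|\Psi(\hg)\|+\|\Psi(a)\|.
\]
Finally, $\E\|\Psi(a)\|^2=n^{-1}\E\|\psi(a;Z)\|^2$, so Chebyshev's inequality gives \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
Suppose that \eqref{eq:N} holds. By continuity, $d(a+\rho u,\Gamma^*)=\rho$ throughout the compact set $\mathcal P_0\subset\mathcal P$. So $\E q\ne0$ at the points of $\mathcal P_0$ with $\rho>0$, and \eqref{eq:N} covers those with $\rho=0$. Apply Lemma~\ref{lem:wald} to $q$ on $\mathcal P_0$, and write each $\gamma\in\Gamma\setminus\Gamma^*$ as $a+\rho u$ with $a$ a nearest true parameter. Almost surely for all large $n$,
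\[
c\,d(\gamma,\Gamma^*)\le\|\Psi(\gamma)\|+\sup_{a\in\Gamma^*}\|\Psi(a)\|\qquad\text{for all }\gamma\in\Gamma.
\]
Lemma~\ref{lem:sup} and Markov's inequality give \eqref{eq:rate}.

Conversely, suppose that $H(a)u=0$ for some $(a,u,0)\in\mathcal P_0$. By Lemma~\ref{lem:q} and dominated convergence, $\E q$ is continuous. The definition of $\mathcal P_0$ thus provides $\gamma_k\in\Gamma$ with
\[
0<\rho_k:=d(\gamma_k,\Gamma^*)\to0,\qquad\|\nabla J(\gamma_k)\|=o(\rho_k).
\]
Put $\sigma_k^2=\E\|\psi(\gamma_k;Z)\|^2$, and choose $n_1<n_2<\cdots$ with $(1+\sigma_k)n_k^{-1/2}\le\rho_k/k$. Set $\hg=\gamma_k$ for $n_k\le n<n_{k+1}$. Then
\[
\E\big\{n^{-1/2}+\|\Psi(\hg)\|\big\}\le\|\nabla J(\gamma_k)\|+\rho_k/k=o(\rho_k).
\]
Hence $d(\hg,\Gamma^*)\to0$ and $\Psi(\hg)\xrightarrow{p}0$, while $d(\hg,\Gamma^*)/(n^{-1/2}+\|\Psi(\hg)\|)\xrightarrow{p}\infty$. This direction does not use $\E M^2<\infty$.
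\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:singular}]
For (i), we find $a\in\Gamma^*$ and a unit vector $u\in\ker H(a)$ such that $d(a+\rho u,\Gamma^*)=\rho$ for all $\rho>0$. If $\Gamma^*=\{a\}$, any unit vector in the kernel works. Otherwise, take $a,b\in\Gamma^*$ as far apart as possible, and put $u=(a-b)/\|a-b\|$. Then $H(a)u=0$ by \eqref{eq:segment}, which used only convexity. For every $x\in\Gamma^*$,
\[
\|a+\rho u-x\|\ge\|a+\rho u-b\|-\|x-b\|\ge\rho,
\]
with equality at $x=a$. In both cases, Assumption~\ref{ass:compact}(ii) puts $a+\rho u$ in $\Gamma$ for small $\rho$, so $(a,u,0)\in\mathcal P_0$. The converse part of the preceding proof supplies the estimator.

For (ii), the set $\Gamma_Q$ contains $\Gamma^*$, and it is compact because $\Pi$ is continuous. Apply Theorem~\ref{thm:set} with $\Gamma_Q$ in place of $\Gamma$. Every direction occurring in the resulting $\mathcal P_0$ has the form $u=Qv$ with $v\ne0$. Thus $u^\top H(a)u=v^\top Q^\top H(a)Qv<0$, and \eqref{eq:N} holds.
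\end{proof}

\end{document}
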